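# Nearly Tight Bounds on the Depth of Noise-Tolerant Hierarchies for Deformation Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract** Hierarchical data-driven descent (Tian and Narasimhan 2015) shows that a hierarchy can reduce the cost of estimating a nonrigid deformation. We ask how many layers are necessary when the features and the architecture can be chosen freely. We study networks of at most $2^b$ units, built from maxima, arbitrary functions of $b$ inputs, and normalized signed sums whose outputs may be perturbed by $1/b$. The task is to decide whether a known template has moved left or right in an $n\times n$ binary image. It is promised that a small-strain deformation fits the image, and that all well-fitting deformations of up to twice that strain agree on the direction. For $(\log n)^6\le b\le n$, depth $O(\log n/\log b)$ suffices for every template. We prove that depth $\Omega(\log n/(\log b\,\log\log n))$ is necessary for a sparse template in clutter. The worst-case depth is thus determined up to a factor $O(\log\log n)$. For a template that fills the frame we prove the weaker bound $\Omega(\sqrt{\log n/\log\log n}/\log b)$. Both lower bounds are unconditional, and they apply to ReLU and max-pooling networks with bounded weight norms and an output margin. For exact threshold circuits of constant depth we obtain a conditional bound.

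**Keywords** Deformation estimation · Hierarchical models · Depth lower bounds · Switching lemma · Learned representations

## 1 Introduction

A nonrigid deformation can have a number of degrees of freedom proportional to the number of pixels. Practical estimators cope with this by working in layers, each responsible for one scale. Tian and Narasimhan (2015) gave such a design a worst-case guarantee. Under relaxed Lipschitz conditions, assumed separately at every layer, their hierarchy reaches accuracy $\epsilon$ in $d$ dimensions from $O(C_1^d+C_2\log 1/\epsilon)$ samples, whereas flat nearest neighbor regression uses $O(1/\epsilon^d)$.

This compares two particular algorithms. It leaves open whether a flat method with a better metric or better features could do equally well. Tian and Narasimhan end their paper close to this question (their Sect. 11 and Fig. 18c, d). They propose learning a representation in which the Lipschitz conditions improve, and they ask for theorems on the efficiency of representations built layer by layer.

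In this paper, we show that depth is a requirement of the problem itself. We consider noise-tolerant networks with *budget* $b$ (Definition 2). They may have $2^b$ units, arbitrary connections and weights of both signs, but must tolerate an error of $1/b$ in each normalized sum. Nearest neighbor search with a margin, warping, pooling and norm-bounded ReLU layers all fit this model. We ask for a single bit of the deformation, namely whether the template moved left or right, on images that determine this bit robustly (Definition 1).

We make three contributions. *First*, for $(\log n)^6\le b\le n$, we locate the depth $D(n,b)$ needed for the worst template (Theorems 1 and 2):

$$
c\,\frac{\log n}{\log b\,\log\log n}\;\le\; D(n,b)\;\le\; 10\,\frac{\log n}{\log b}+4. \tag{1}
$$

At quasi-polynomial size and polylogarithmic precision, the depth therefore lies between $\Omega(\log n/(\log\log n)^2)$ and $O(\log n/\log\log n)$. A network of depth $k$ needs $b\ge n^{c/(k\log\log n)}$. The main tool is a switching lemma for trees whose fan-in does not depend on the size of the network.

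*Second*, depth is needed even without clutter. For a template that fills the frame, and images that agree with a deformed copy of it on 97% of its pixels, the depth is $\Omega(\sqrt{\log n/\log\log n}/\log b)$ whenever $b\ge\log n$ (Theorem 3).

*Third*, for these images, any representation computed by such a network that satisfies a top-level relaxed Lipschitz condition with a gap above $2/b$ must itself be deep (Corollary 2). This holds however the representation is learned.

**Limitations.** Our templates are worst-case constructions. They are not assumed to satisfy the Lipschitz conditions in pixel space, so there is no conflict with the guarantee of Tian and Narasimhan. The nearly tight lower bound uses a sparse template in clutter. For circuits that add exactly, our bound is conditional (Corollary 3).

## 2 Related Work

Exact elastic image matching is NP-complete (Keysers and Unger 2003), and Korman et al. (2011) bound the number of pixel queries for approximate affine matching. These results do not concern depth. DeepMatching (Revaud et al. 2016) alternates pooling and averaging over a quadtree. Our upper bound combines that architecture with the shifted dissection of Arora (1998), and its role is to show that the lower bound is nearly tight.

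Depth separations for neural networks are known for target functions selected for that purpose (Telgarsky 2016; Safran 2026; Ren et al. 2026). For benign targets and unrestricted networks, lower bounds meet barriers from circuit complexity (Vardi et al. 2021), which is why we require noise tolerance. We know of no earlier depth lower bound for deformation estimation.

Our proofs treat a deformation as the strategy of a prover in an interactive proof. Abboud and Rubinstein (2018) and Chen et al. (2019) embedded such proofs in approximate longest common subsequence to study running time. The random trees of Sect. 5 are modeled on the oracle separation of Aiello et al. (1990). In that setting the logarithm of the circuit size is polynomial in the logarithm of the fan-in. Equation 1 needs polylogarithmic fan-in against much larger circuits. Our switching lemma uses the canonical decision tree associated with the lemma of Håstad (1986), random projections (Rossman et al. 2015), and the observation that a partial view of the input can identify the first satisfied term (Lovett et al. 2020).

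In Sect. 6, recursive cyclic shifts follow the edit distance query lower bound of Andoni et al. (2010). The shifts implement sumcheck (Lund et al. 1992) layer by layer, as in Goldwasser et al. (2008), with the multiplication identity of Beaver (1991). The idea of applying the polynomial method (Razborov 1987; Smolensky 1987) to linearly encoded inputs is taken from Gur and Rothblum (2017).

## 3 The Deformation Model and the Network Model

### 3.1 Deformations

Write $[n]=\{0,\dots,n-1\}$. Logarithms are in base 2 and distances are in the max-norm. An image is a map $I:[n]^2\to\{0,1\}$, with 1 for black. A template is a map $T:\Omega\to\{0,1\}$ on a nonempty set $\Omega\subseteq[n]^2$. It is *full* if $\Omega=[n]^2$.

A *$\lambda$-deformation* is a map $W(\mathbf x)=\mathbf x+u(\mathbf x)$ whose displacement field $u=(u_1,u_2):\mathbb R^2\to\mathbb R^2$ is $\lambda$-Lipschitz. Its *score* is the fraction of $\mathbf x\in\Omega$ with

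$$
I(\lfloor W(\mathbf x)\rfloor)=T(\mathbf x),
$$

where a pixel sent outside the frame is a mismatch. We fix $0<\lambda\le10^{-6}$, so all our deformations are homeomorphisms of small strain. Constants $c,C>0$ depend only on $\lambda$, and $n$ is sufficiently large.

**Definition 1** (Direction problem) An image is *right-moving* for $T$ if

1. some $\lambda$-deformation has score at least $0.9$, and
2. every $2\lambda$-deformation with score at least $0.8$ has $u_1\ge n/1000$ at every pixel.

It is *left-moving* if the same holds with $-u_1$ in place of $u_1$. The direction problem is to tell the two apart.

Any method that recovers a well-fitting deformation at one pixel, with error below $n/1000$, solves this problem.

Our hard images and templates are *bar codes*, constant along columns. Vertical displacement can then only lose matches. On each row, a $2\lambda$-deformation induces a *row map* $\psi(x)=\lfloor x+g(x)\rfloor$ with $g$ being $2\lambda$-Lipschitz. Every row map satisfies

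$$
|\psi(x)-\psi(x')-(x-x')|<2\lambda|x-x'|+1. \tag{2}
$$

### 3.2 Networks

**Definition 2** (Noise-tolerant network) Let $b\ge2$ be an integer. A *$(k,b)$-network* is a directed acyclic graph on the pixels and at most $2^b$ units, with at most $k$ units on any path. Every unit outputs a multiple of $1/b$ in $[-1,1]$, and is of one of three kinds:

- a *table* is an arbitrary function of at most $b$ inputs;
- a *pooling unit* is the maximum of any number of inputs;
- a *sum* has any number of inputs $z_i$ and real weights with $\sum_i|\alpha_i|\le1$, and may output any allowed value within $1/b$ of $\sum_i\alpha_iz_i$.

The network *solves* the direction problem if its output unit is positive on right-moving images and negative on left-moving images, for every permitted choice of the outputs of the sums.

The network may depend on the template in any way, so lower bounds apply to every training procedure. A warp takes two layers when $b\ge C\log n$: tables compare the bits of a displacement with each possible address and read that pixel, and a pooling unit collects the result. Nearest neighbor search with a margin above $2/b$ also takes a constant number of layers.

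### 3.3 Removing the Sums

A *sampled network* has only pooling units and tables, and its tables may have $q=64b^3$ inputs.

**Lemma 1** *For every $(k,b)$-network there is a random sampled network with the same units and no greater depth which, on each image, produces a permitted run with probability at least $0.99$.*

*Proof* For each sum, draw $q$ independent samples. A sample reads $\operatorname{sign}(\alpha_i)z_i$ with probability $|\alpha_i|$, and reads $0$ with the remaining probability. Replace the sum by the rounded mean of the samples. Its inputs are independent of its own samples. By Hoeffding's inequality, the mean errs by more than $1/(2b)$ with probability at most $2e^{-8b}$. Rounding adds at most $1/(2b)$, and $2^b\cdot2e^{-8b}<0.01$. □

## 4 Construction of a Hierarchy

### 4.1 Intuition

Each cell of a nested grid keeps a dictionary of local deformations, accurate to a small fraction of the size of its children. Adjacent children may disagree slightly. The disagreement can be absorbed in thin strips along their boundaries, at the price of doubling the strain.

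### 4.2 The Algorithm

**Theorem 1** (Sufficient depth) *For every template and $(\log n)^6\le b\le n$, the direction problem is solved by a network with budget $b$ and depth at most $10\log n/\log b+4$.*

*Proof* Put $K=\lceil b^{1/5}\rceil$, $k=\lceil\log n/\log K\rceil$, $s_j=K^{k-j}$ and $\eta=1/(400k)$. The frame is the only cell of level 0. For $1\le j\le k$, the cells of level $j$ come from nested grids of side $s_j$ with a common random shift. We keep only cells that meet $\Omega$.

A pixel is *good* if, for every $j\ge1$, it is more than $\eta s_j$ away from all pixels of other level-$j$ cells. This fails with probability at most $4k\eta=0.01$. Fix a shift for which 99% of $\Omega$ is good.

A $\lambda$-deformation with positive score has $|u|\le2n$ on the frame, and we consider only such fields. Let $\rho_j=\lambda\eta s_{j+1}/8$. For a cell $Q$ of level $j<k$, choose a dictionary $\mathcal D_Q$ of these fields such that every field is within $\rho_j$ of some member on $Q$. At level $k-1$, require also that this member sends each pixel of $Q$ to the same pixel as the given field.

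To build $\mathcal D_Q$, quantize the fields to accuracy $\rho_j/4$ on a grid of spacing $\rho_j/(4\lambda)$. At level $k-1$, record the target pixels too. Keep one field for each outcome. This gives $\log|\mathcal D_Q|=O(K^2k^2\log n)=O(b^{0.9})$.

For $Q$ at level $k-1$, let $F_Q(u)$ be the fraction of $\Omega\cap Q$ matched by $u$. For $Q$ at level $j<k-1$, sum over the children $Q'$:

$$
F_Q(u)=\sum_{Q'}\frac{|\Omega\cap Q'|}{|\Omega\cap Q|}\,\max\{F_{Q'}(u'):u'\in\mathcal D_{Q'},\ |u'-u|\le2\rho_j\text{ on }Q'\}. \tag{3}
$$

Let $F^\pm$ be the largest root value among dictionary fields with $\pm u_1>0$ at every pixel. The output is $(F^+-F^-)/2$.

Suppose the image is right-moving. The dictionary approximations of a $\lambda$-deformation of score at least $0.9$ satisfy all constraints in Eq. 3. Since $\rho_0<n/1000$, we get $F^+\ge0.9$.

Next follow the maximizers for $F^-$ down to level $k-1$. They define a field $\hat u$ on $\Omega$ which, in each level-$j$ cell, is within $4\rho_j$ of the field selected for that cell. Take two good pixels at distance $\Delta$ whose smallest common cell has level $j$. Then $\Delta>\eta s_{j+1}$, so their displacements differ by at most $\lambda\Delta+8\rho_j\le2\lambda\Delta$.

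Extend $\hat u$ from the good pixels, one coordinate at a time (McShane 1934). This gives a $2\lambda$-deformation with score at least $F^--0.01$. At a good pixel it has $\hat u_1<4\rho_0<n/1000$. Hence $F^-<0.81$, and the exact output exceeds $0.045$. The left-moving case is symmetric.

The network has depth $2k+2$ and $2^{O(b^{0.9})}\le2^b$ units. The errors of its sums change the output by at most $(k+1)/b<0.045$. □

## 5 The Number of Layers Needed

**Theorem 2** (Necessary depth) *For every sufficiently large $n$ there is a template such that, for all $b\ge2$, every $(k,b)$-network solving its direction problem has*

$$
k\ge c\,\frac{\log n}{\log b\,\log\log n}.
$$

The image will offer many candidate positions for each part of the template, at every scale. Wrong candidates contain a few perfect subparts, so a small amount of evidence cannot identify the right one. We show that each layer of a network can resolve only $O(\log b)$ of these scales.

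### 5.1 Random Trees with Decoys

For an integer $v\ge1$, set

$$
\delta=\frac1{1000v},\qquad A=\delta^{-3},\qquad M=64\,\delta^{-7}.
$$

Consider a tree of height $v$ in which every internal node $a$ has children $a_{m,r}$, arranged in rows $m\in[M]$ and columns $r\in[A]$.

Each internal node has its own independent *coins*. With probability $\delta$ it has no true row. Otherwise it has one *true row*, chosen uniformly. It also has independent Bernoulli($\delta$) bits $z_{m,r}$.

Given a bit at the root, bits propagate downward. The children in the true row copy the bit of their parent, and every other child $a_{m,r}$ receives $z_{m,r}$. A node is a *copy* of an ancestor (or of itself) if the path between them uses only true rows. Once the coins below some height are fixed, each leaf is a constant or a copy of its ancestor at that height.

The *value* of a leaf is its bit, and

$$
\operatorname{val}(a)=\max_{m}\frac1A\sum_r\operatorname{val}(a_{m,r}).
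$$

**Lemma 2** *If the root bit is 1, its value is at least $0.9$ with probability at least $0.99$. If it is 0, its value is at most $0.1$ with probability at least $0.98$.*

*Proof* Let $e_h$ be the expectation of $1-\operatorname{val}$ at a node of height $h$ with bit 1. Using the true row gives $e_h\le\delta+e_{h-1}$.

Let $f_h$ be the expected value at a node with bit 0. Given the choice of true row, the values of the children are independent, with means at most $\delta+f_{h-1}$. The maximal form of Hoeffding's inequality gives

$$
f_h\le f_{h-1}+\delta+\sqrt{\ln M/(2A)}\le f_{h-1}+2\delta.
$$

Thus $e_v\le0.001$ and $f_v\le0.002$. Apply Markov's inequality. □

### 5.2 From Trees to Images

Let $\Lambda=\lceil1/\lambda\rceil+1$ and $L_h=(3MA\Lambda)^h$.

**Lemma 3** *If $n\ge100L_v$, there are a template and a drawing of two trees, called left and right, with the following properties. Every pixel is white or displays the bit of one fixed leaf. If the right tree has value at least $0.9$ and the left tree has value at most $0.1$, the image is right-moving. The symmetric statement also holds.*

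*Proof* We define sets $X_h\subseteq[L_h]$ and, for each node of height $h$, a block of $L_h$ columns. Let $X_0=\{0\}$, and let the block of a leaf be its bit. With $S=\Lambda L_h$, put

$$
X_{h+1}=\bigcup_{r\in[A]}(rS+X_h).
$$

In the block of a node $a$ of height $h+1$, the block of $a_{m,r}$ starts at column $3ASm+rS$. The rest is white. We prove two claims by induction on the height $h$ of $a$. Both are trivial for leaves.

(a) *Some $\lambda$-Lipschitz displacement $X_h\to[L_h]$ sends a fraction $\operatorname{val}(a)$ of $X_h$ to black columns of the block of $a$.*

At height $h+1$, take the best row $m$ and add $3ASm$ to the displacements for its children. Points in different translates of $X_h$ are more than $(\Lambda-1)L_h\ge L_h/\lambda$ apart. Their displacements differ by less than $L_h$.

(b) *A row map sends at most a fraction $\operatorname{val}(a)$ of any translate of $X_h$ to black columns of a given placement of that block.*

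At height $h+1$, Eq. 2 gives three facts. The image of $X_{h+1}$ has diameter below $2AS$, so it meets the blocks of at most one row of children. The image of each translate of $X_h$ has diameter below $3L_h$, so it meets at most one child block. Images of different translates are more than $L_h$ apart, so they meet different child blocks. The claim follows from the induction hypothesis.

The template is black on the columns $\lfloor n/2\rfloor+X_v$, which form $\Omega$. The two root blocks start at columns $\lfloor n/4\rfloor$ and $\lfloor3n/4\rfloor$. Claim (a), with linear interpolation, gives condition 1 of Definition 1.

By (b), a $2\lambda$-deformation with score at least $0.8$ sends some template pixel into the right block. At that pixel $u_1\ge n/4-n/100-2$. Since $u_1$ varies by at most $2\lambda n$ over the frame, condition 2 follows. □

### 5.3 A Switching Lemma

A DNF of width $w$ is a disjunction of *terms*, each a conjunction of at most $w$ literals. Consider a forest of the trees above, cut to height $H$, whose root bits are free variables. Fixing all coins $\theta$ turns a function $F$ of the leaves into a function $F_\theta$ of the roots. Write $\mathrm{DT}$ for decision tree depth.

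**Lemma 4** *If $F$ is a DNF of width $w$ and $(3/4)^Hw<1$, then for every integer $t\ge1$,*

$$
\Pr_\theta[\mathrm{DT}(F_\theta)\ge t]\le2H\delta^t. \tag{4}
$$

The idea is that a deep decision tree would let a gambler guess many true rows from very little information.

*Proof* **Step 1: the canonical tree.** Order the terms. Given a partial assignment of the roots, take the first term that is satisfied by some extension of it. If there is none, output 0. Otherwise consider the unassigned roots that have a copy among the leaves of this term. If there are none, output 1. Otherwise query all of them and continue. This tree computes $F_\theta$.

Suppose $\mathrm{DT}(F_\theta)\ge t$. Choose a path with at least $t$ queries by a fixed rule, and stop it after the first batch that brings the count to $t$ or more. This gives terms $\tau_1,\dots,\tau_j$ with $j\le t$, disjoint nonempty sets of roots $B_1,\dots,B_j$, and an assignment $\pi$ on their union $B$. Write $B_{<i}=B_1\cup\dots\cup B_{i-1}$.

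**Step 2: a level with many critical nodes.** Let $U_h$ be the set of nodes $a$ of height $h$ such that, for some $i$, the root of $a$ is outside $B_{<i}$ and a leaf of $\tau_i$ is a copy of $a$. Then $|U_0|\le tw$ and $U_H=B$. Also, $U_{h+1}$ consists of the nodes whose true row meets $U_h$.

The sizes $|U_h|$ are therefore nonincreasing and at least $t$. Since $(3/4)^Hw<1$, there is a least $h$ with $|U_{h+1}|>\frac34|U_h|$.

Call a node of $U_{h+1}$ *critical* if exactly one of its $MA$ children is in $U_h$. That child lies in the true row. If there are $J$ critical nodes, then $|U_h|\ge J+2(|U_{h+1}|-J)$, so

$$
J>|U_h|/2\ge t/2. \tag{5}
$$

Let $E_{h,J}$ be the event that $\mathrm{DT}(F_\theta)\ge t$ and that this construction yields $h$ and $J$. We will show that $\Pr[E_{h,J}]\le\delta^{2J}$. Summing over $h<H$ and $J>t/2$ then proves Eq. 4.

**Step 3: the gambler.** Fix $h$. Independently of $\theta$, draw two uniform assignments $y,y'$ of the roots. Independently declare each node of height $h+1$ *open* with probability $1/2$. Otherwise it is *closed* and receives a uniformly random column.

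The gambler is given $y$, $y'$, these declarations, all coins at heights other than $h+1$, and the coins of the open nodes. For a closed node he sees only the $M$ bits in its chosen column, as produced by the root assignment $y$. He may open a closed node at any time and learn its coins. Before doing so he may *bet* on which row is its true row.

Every bet wins with conditional probability at most

$$
\beta=1/(M\delta^2). \tag{6}
$$

To see this, note that the bit of each node of height $h+1$ under $y$ is known. Conditionally on all that he sees, the coins of the closed nodes remain independent, and opening one does not affect the others. Let $\mu$ be the probability of the observed column under independent Bernoulli($\delta$) bits. The probability of this column together with a specified true row is at most $\mu/(M\delta)$. Its probability together with no true row is $\delta\mu$. The ratio bounds the posterior and gives Eq. 6. Consequently, under any strategy, he makes at least $J$ bets and wins the first $J$ with probability at most $\beta^J$.

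His strategy maintains a set $B'$ of roots, initially empty, in whose trees all nodes of height $h+1$ are open. In each round he does the following.

1. He assigns $y'$ to the roots in $B'$ and $y$ to the others. Under this assignment he knows the bits of all children of open nodes, and those in the chosen columns of closed nodes. He therefore knows every leaf that is a copy of one of these children, and every leaf made constant by the lower coins.
2. He takes the first term whose leaves are all known and which is satisfied. If there is none, he stops.
3. For each closed node with a child that has a copy in this term, he bets on the row of the first such child, and then opens the node.
4. He can now determine the roots outside $B'$ that have a copy in the term. If there are none, he stops. Otherwise he adds them to $B'$ and opens all nodes of height $h+1$ in their trees.

**Step 4: a lucky draw.** Fix $\theta\in E_{h,J}$. Call the gambler's random draw *lucky* if:

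- each critical node is closed, with the column of its child in $U_h$;
- every other parent of a node in $U_h$ is open;
- $y'$ agrees with $\pi$ on $B$;
- for each $i$, $y$ takes on $B_i$ the values that satisfy $\tau_i$, given $\pi$ on $B_{<i}$.

Since $|B|\le|U_h|<2J$, the draw is lucky with probability at least

$$
A^{-J}\,2^{-|U_h|}\,4^{-|B|}\ge(64A)^{-J}.
$$

Suppose the draw is lucky. We show by induction that round $i\le j$ starts with $B'=B_{<i}$ and selects $\tau_i$. The assignment of that round extends $\pi|_{B_{<i}}$ and satisfies $\tau_i$. By Step 1, it satisfies no earlier term.

All leaves of $\tau_i$ are known. Indeed, such a leaf is constant or is a copy of a node of height $h$. That node is in a tree of $B_{<i}$, where its parent is open, or it is in $U_h$, where luck makes its bit known. So he selects $\tau_i$ and then adds $B_i$ to $B'$.

Every bet in these rounds is on a critical node and names the row of its child in $U_h$. Thus every bet wins. Conversely, take a critical node, and let $i$ be the least index that puts its child in $U_h$. Its root is outside $B_{<i}$, and no earlier round bets on it. It is still closed at the start of round $i$ and receives a bet in that round.

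Hence he wins his first $J$ bets. We conclude that $\Pr[E_{h,J}]\,(64A)^{-J}\le\beta^J$. Finally, $64A\beta=\delta^2$. □

### 5.4 Proof of Theorem 2

Take the largest $v$ with $100L_v\le n$. Since $L_v=v^{O(v)}$, we have $v\ge c\log n/\log\log n$. Use the template of Lemma 3. Give the two roots the bits $(0,1)$ or $(1,0)$ with equal probability, and draw all coins.

By Lemmas 2 and 3, with probability at least $0.97$ the image moves toward the root with bit 1. If a $(k,b)$-network solves the direction problem, Lemma 1 gives a fixed sampled network whose predicate "output $>0$" identifies that root with probability at least $0.96$.

Let $w=256b^5$ and $H=\lceil3\log w\rceil=O(\log b)$. Suppose that $kH\le v$. Fix the coins from the leaves upward, $H$ levels per stage. We maintain the following property after stage $i$:

> For every unit $z$ of depth at most $i$ and every threshold $\zeta$, the predicate $z\ge\zeta$ has a decision tree of depth below $2b$ in the bits at height $iH$.

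Each unit has $2b$ nontrivial thresholds, so its value then has a decision tree of depth at most $4b^2$. Pixels have decision trees of depth at most 1. At depth $i+1$, a threshold predicate of a table has a decision tree of depth at most $4b^2q=w$. A threshold predicate of a pooling unit is a disjunction of earlier threshold predicates. Both are DNFs of width at most $w$.

Apply Lemma 4 to these DNFs with $t=2b$. Decision trees obtained earlier do not become deeper when variables are replaced by constants or copies. Since $H\delta\le0.001$, the total failure probability over all units is at most $2b\cdot2^b\cdot2H\delta^{2b}<0.001$.

For the predicate "output $>0$", apply Lemma 4 with $t=1$ instead. It fails with probability at most $2H\delta\le0.002$. So with probability at least $0.997$, the coins alone make this predicate constant. The coins are independent of the root bits, so it identifies the root with probability at most $0.503$. This contradiction shows that $k>v/H$. □

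## 6 Templates That Fill the Frame

In Sect. 5 the decoys occupy far more area than the template. We now remove them.

**Theorem 3** (Necessary depth without clutter) *For every sufficiently large $n$ there are a full template and a family of left-moving and right-moving images, each admitting a $\lambda$-deformation of score at least $0.97$, with the following property. For $b\ge\log n$, every $(k,b)$-network that solves the direction problem on this family has*

$$
k\ge c\,\frac{\sqrt{\log n/\log\log n}}{\log b}.
$$

The texture will be such that small shifts, at all scales, can encode the evaluation of a formula. Each pixel will depend on just one affine function of the inputs, while the direction of motion is the output of the formula.

### 6.1 Labeled Trees

For an integer $d\ge1$, let $v=d(d+1)/2$. Choose a prime $1000v\le p\le2000v$, and put $R=\lceil600v/\lambda\rceil$. We use two rules over $\mathbb F_p$, with $z=(z_1,z_2)$:

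$$
\sigma_+(\kappa,z,r)=\kappa+z_1r+z_2(r^2-1),\qquad
\sigma_\times(\kappa,z,r)=\kappa-z_1z_2+z_1r+z_2r^2. \tag{7}
$$

Both have the following *separation property*. If $\kappa\ne\kappa'$, then for all $z,z'$ the equality $\sigma(\kappa,z,r)=\sigma(\kappa',z',r)$ holds for at most two values of $r$. Indeed, the difference is a nonconstant polynomial in $r$ of degree at most 2 when $z\ne z'$, and a nonzero constant when $z=z'$.

Take a tree of height $v$ whose internal nodes have children $(i_1,i_2,r)\in[Rp]^2\times[p]$, in lexicographic order. From the root downward, for $j=0,\dots,d-1$, assign $\sigma_+$ to $j$ levels and then $\sigma_\times$ to one level.

A *labeling* is specified by a root label in $\mathbb F_p$ and a *shift* $m\in\mathbb F_p^2$ at each internal node. If that node has label $\kappa$, its child $(i_1,i_2,r)$ has label $\sigma(\kappa,(i_1,i_2)+m,r)$. In a *reference labeling* all shifts are zero.

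Consider a complete binary formula of depth $d$ with layers $V^j\in\mathbb F_p^{2^j}$. The inputs are $\xi=V^d$. Each entry of $V^j$ is a fixed affine function of the product of its two children in $V^{j+1}$.

**Lemma 5** *Let the root label be a fixed affine function of $V^0$. The shifts can be chosen, depending on $\xi$, so that every leaf label is a fixed affine function of $\xi$.*

*Proof* Say that a label has type $(j,l)$ if it equals $e+\langle f,g\rangle$, where $f,g$ have length $2^l$, and $e$ and all entries of $f,g$ are fixed affine functions of $V^{j+1}$. An affine function of $V^j$ has type $(j,j)$.

At a $\sigma_+$ node of type $(j,l)$, split $f$ and $g$ into halves and write

$$
\langle f_0+rf_1,\;g_0+rg_1\rangle=a_0+a_1r+a_2r^2.
$$

The label is $e+a_0+a_2$. Choose the shift $(a_1,a_2)$. The child with index $(z,r)$ then has label

$$
e+z_1r+z_2(r^2-1)+\langle f_0+rf_1,\;g_0+rg_1\rangle,
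$$

which has type $(j,l-1)$.

After $j$ such levels we reach a $\sigma_\times$ node with label $e+fg$. Choose the shift $(f,g)$. The product $fg$ cancels, and the child has label

$$
e-z_1z_2-z_1g-z_2f+(z_1+f)r+(z_2+g)r^2.
$$

This is affine in $V^{j+1}$. Induction on $j$ completes the proof. □

### 6.2 From Labelings to Images

The *color* of a leaf consists of its label and the list of indices $r$ on its path. There are $p^{v+1}$ colors. We draw each color as a binary word of length $P=240P'$, using Lemma 7 in Appendix 1. A node of height $h$ then occupies $L_h=P(R^2p^3)^h$ columns.

Let $P'$ be the largest integer with $100L_v\le n$. Let $d$ be the largest integer for which this $P'$ is at least $100$ and large enough for Lemma 7. These requirements hold once $n\ge2^{Cd^2\log(2d)}$, so

$$
d\ge c\sqrt{\log n/\log\log n},\qquad p=O(\log n). \tag{8}
$$

The template shows 100 reference trees side by side, with root labels $1,\dots,100$. For $s=\pm1$, an *$s$-image* shows 100 arbitrarily labeled trees with root labels $1-s,\dots,100-s$. The remaining columns, at most 1% of the frame, are white. These images form the family in Theorem 3.

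**Lemma 6** *Every $s$-image admits a $\lambda$-deformation of score at least $0.97$. It is right-moving if $s=1$ and left-moving if $s=-1$.*

*Proof* Call the children with a common $i_1$ a *slab*, and those with a common $(i_1,i_2)$ a *group*.

*Existence.* Take a template node and an image node of equal height and label. Let $(m_1,m_2)\in[p]^2$ be the shift of the image node. Displace the template slabs by $-m_1$ slab lengths, except on the first and last $\lceil p/\lambda\rceil$ slabs, where the displacement goes linearly to zero. Inside each remaining slab, do the same with the groups and $m_2$.

Every remaining child now lands on a child with the same label and the same $r$, and we recurse. Each added function is $\lambda$-Lipschitz, vanishes at the ends of its interval, and is supported where the earlier functions are constant. Their sum is therefore $\lambda$-Lipschitz. It matches all but a fraction $6v/(\lambda R)\le0.01$ of the leaves exactly.

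Apply this to template tree $j$ and image tree $j+s$, and add the translation $sL_v$. At most one tree and the white margin are also lost. The score is at least $0.97$.

*Uniqueness of direction.* Fix a row map $\psi$. A template leaf is *paired* with an image leaf if they have the same color and $\psi$ sends a pixel of the first into the second. We claim:

> If a template node and an image node of height $h$ have different labels, at most a fraction $2h/p$ of the leaves below the first are paired with leaves below the second.

For $h=0$ the colors differ. For $h\ge1$, fix a group of the template node. Colors record $r$, so pairing only joins children with the same $r$. For a pixel $x$ witnessing a pairing, $\psi(x)-x$ is thus within $L_{h-1}$ of the offset between the two groups involved.

By Eq. 2, two such offsets for our template group differ by less than $(2\lambda p+3)L_{h-1}<pL_{h-1}$. Distinct image groups have offsets at least $pL_{h-1}$ apart. So only one group of the image node is involved. By the separation property, at most two of the $p$ corresponding pairs of children have equal labels. The induction hypothesis applies to the others, which proves the claim.

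Now suppose a $2\lambda$-deformation has score at least $0.8$, and take a row with at least that score. By Lemma 7, at most 60% of the pixels of an unpaired leaf are matched. If a fraction $f$ of the leaves is paired, then $0.8\le0.01+f+0.6(1-f)$, so $f\ge0.475$.

Template tree $j$ meets at most three image trees under $\psi$, and only tree $j+s$ has its root label. By the claim, pairings with the other trees account for a fraction at most $6v/p\le0.006$. So for some $j$, more than 46% of the leaves of tree $j$ are paired with leaves of tree $j+s$.

One of these leaves is at distance at least $0.4L_v$ from tree $j+s$. At some pixel, therefore, $su_1\ge0.4L_v-1\ge n/300$. As $u_1$ varies by at most $2\lambda n$, we have $su_1\ge n/1000$ everywhere. □

### 6.3 Proof of Theorem 3

Let $N=2^d$, $\xi\in\{\pm1\}^N$ and $s=\xi_1\cdots\xi_N$. This is a formula of depth $d$, and the root labels $j-s$ are affine in its output. By Lemma 5, there is an $s$-image $I_\xi$ in which every pixel is a function of one affine form in $\xi$. Every pixel is thus a polynomial over $\mathbb F_p$ of degree below $p$.

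Apply Lemma 1 to the network. We represent the indicator of each value of each unit by a random polynomial in $\xi$. For a table, expand over the tuples of input values. This multiplies the degree by at most $q=64b^3$.

For a pooling unit, each threshold predicate is an OR of bits $y_i$. Following Razborov (1987), replace it by

$$
1-\prod_{l=1}^{2b}\Bigl(1-\bigl(\textstyle\sum_i\gamma_{li}y_i\bigr)^{p-1}\Bigr),
$$

with independent uniform $\gamma_{li}\in\mathbb F_p$. This multiplies the degree by at most $2bp$, and errs with probability at most $p^{-2b}$. For each $\xi$, the total error probability is at most $0.01+2b\cdot2^bp^{-2b}<0.02$.

Hence some polynomial of degree $D\le(64b^3p)^{k+1}$ equals $\xi_1\cdots\xi_N$ on a set $G$ containing 98% of $\{\pm1\}^N$.

We finish with the argument of Smolensky (1987). On $G$, every multilinear monomial equals this polynomial times the complementary monomial. So multilinear monomials of degree at most $(N+D)/2$ span all functions on $G$, and

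$$
0.98\cdot2^N\le\sum_{i\le(N+D)/2}\binom Ni\le2^N\Bigl(\frac12+\frac{D/2+1}{\sqrt N}\Bigr).
$$

Thus $D\ge\sqrt N/2$, that is, $(k+1)\log(64b^3p)\ge d/2-1$. Equation 8 and $b\ge\log n$ give the theorem. □

## 7 Consequences for Learned Models

Consider an ordinary real-valued network with $k$ layers and $S$ neurons. Each layer is either max pooling, or an affine map followed by a 1-Lipschitz activation that fixes 0. Let $\rho_i\ge1$ bound the absolute sum of the weights and bias of every neuron in layer $i$, with $\rho_i=1$ for pooling. Put $\Pi=\rho_1\cdots\rho_k$.

**Corollary 1** *Suppose such a network outputs at least $1$ on right-moving images and at most $-1$ on left-moving images, for the template of Theorem 2. Then*

$$
k\log(2k\Pi+\log S)\ge c\log n/\log\log n.
$$

*Proof* Divide the values in layer $i$ by $\rho_1\cdots\rho_i$. All values now lie in $[-1,1]$, each layer is nonexpansive in the max-norm, and the margin is $1/\Pi$. Implement each affine neuron by a sum followed by a table, using a constant unit for the bias. Each layer adds an error of at most $2/b$. We obtain a $(2k+1,b)$-network that solves the problem, with $b=O(k\Pi+\log S)$. Apply Theorem 2. □

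We now return to the proposal of learning a representation that satisfies the Lipschitz conditions. The fields built in Lemma 6 differ by at most $\lambda L_v$ for two images with the same $s$, and by at least $(2-\lambda)L_v$ for opposite $s$. A top-level relaxed Lipschitz condition on these images asks that features be close in the first case and far apart in the second.

**Corollary 2** *Let $b\ge\log n$, and let $\Phi(I)\in[0,1]^m$ be the values of $m$ units of a $(k,b)$-network with at most $2^b/3$ units. Measure features by the maximum or the mean absolute difference. Suppose there are numbers with $\Gamma>A_0+2/b$ such that, in all permitted runs on the family of Theorem 3, images with the same direction have distance at most $A_0$, and images with opposite directions have distance at least $\Gamma$. Then*

$$
k+3\ge c\sqrt{\log n/\log\log n}\,/\log b.
$$

*Proof* Store the features of one right-moving image. A layer of tables forms the absolute differences, one unit takes their maximum or mean, and a final table compares the result with $(A_0+\Gamma)/2$. Apply Theorem 3. □

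Finally, exact arithmetic does not help at constant depth unless a collapse of circuit classes occurs.

**Corollary 3** *Suppose the direction problem for the templates of Theorem 3 has constant-depth threshold circuits of size $2^{(\log n)^{O(1)}}$. Then every function in $\mathrm{NC}^1$ has constant-depth threshold circuits of quasi-polynomial size.*

*Proof* An $\mathrm{NC}^1$ function of $N$ bits is a complete NAND formula of depth $d_0=O(\log N)$ on literals and constants. Take $n=2^{O(d_0^2\log d_0)}$ so that $d\ge d_0$, and pad the formula to depth $d$. NAND is $1-xy$, so Lemma 5 applies with $s=2V^0-1$. Each pixel of the resulting $s$-image is a function of one sum of the input bits with weights in $[p]$. It therefore has a depth-2 threshold circuit of size $O(Np)$. Compose these circuits with the assumed one. □

## 8 Limitations and Future Work

The two sides of Eq. 1 differ by a factor $\log\log n$. This factor appears because each level of the random tree may lose only $O(1/v)$ in score, which forces a fan-in polynomial in $v$. We do not know whether it can be removed.

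For full templates the gap is larger, since Lemma 5 spends $j+1$ levels on layer $j$ of the formula. The images in Theorem 3 may also differ from a deformed template on up to 3% of its pixels. We prove nothing for exactly noiseless images.

The upper bound has quasi-polynomial size at best, and it uses the factor two between the strains in Definition 1. None of our results says how much depth natural images require.

## 9 Conclusion

For noise-tolerant networks, the depth needed to estimate a deformation of the worst template is $\log n/\log b$, up to a factor $O(\log\log n)$. The lower bound already holds for one robustly determined bit of the motion. A weaker lower bound holds for a texture that fills the frame. Within this model, neither a learned metric nor learned features can replace the hierarchy, unless they are themselves computed by many layers.

## Appendix 1: Binary Words That Resist Deformation

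**Lemma 7** *There is an absolute constant $C_0$ with the following property. If $\Sigma$ is a nonempty finite set, $P'\ge C_0\log(|\Sigma|+1)$ and $P=240P'$, there are words $\omega_\chi\in\{0,1\}^P$, $\chi\in\Sigma$, such that the following holds. Let $Y$ be a concatenation of three words, each white or of the form $\omega_{\chi'}$ with $\chi'\ne\chi$. For every row map $\psi:[P]\to[3P]$, the equality $\omega_\chi(x)=Y(\psi(x))$ holds for at most $0.6P$ values of $x$.*

In Lemma 6, the image of a leaf lies within three consecutive words. To apply Lemma 7 there, extend the image by white, and replace by white any of the three words that is not met.

*Proof* Let each word consist of $P'$ independent fair bits, each repeated 240 times. Write $\psi(x)=x+\lfloor g(x)\rfloor$. Put $G=5\cdot10^5$, so that $2\lambda G\le1$, and let

$$
\bar g(x)=\lfloor g(G\lfloor x/G\rfloor)\rfloor.
$$

Then $|\lfloor g(x)\rfloor-\bar g(x)|\le1$. Successive steps of $\bar g$ differ by at most 1, so there are at most $3P\cdot3^{P/G}\le3P\,e^{P'/400}$ possible functions $\bar g$.

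Extend $Y$ by white. The bits $Y(\psi(x))$ and $Y(x+\bar g(x))$ can differ only if $\psi(x)$ is an endpoint of one of the $3P'$ runs of $Y$. Since $\psi$ is at most two-to-one, this concerns at most $12P'=0.05P$ values of $x$.

Fix $\chi$, the three word indices and $\bar g$, and condition on all words other than $\omega_\chi$. The number of $x$ with $\omega_\chi(x)=Y(x+\bar g(x))$ is a sum of $P'$ independent variables in $[0,240]$, each with mean 120. By Hoeffding's inequality, it exceeds $0.55P$ with probability at most $e^{-P'/200}$. The union bound gives a total failure probability of at most $3P(|\Sigma|+1)^4e^{-P'/400}$, which is below 1 when $C_0$ is large. □
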